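\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\K}{\mathcal{K}}
\newcommand{\Null}{\mathcal{N}}
\newcommand{\Range}{\mathcal{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\xd}{x^{\dagger}}
\renewcommand{\labelenumi}{(\alph{enumi})}

\title{On the unnormalized Krylov subspace framework\\
when the Lanczos process does not terminate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a symmetric matrix, the last unnormalized Lanczos triple
$(q_r,y_r,\delta_r)$ yields either a solution of $Hx+c=0$ or a certificate
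that none exists. We ask what the triples yield when there is no last one. For
any bounded self-adjoint $H$, we show that the equation is compatible if and
only if $\limsup_k|\delta_k|/\norm{y_k}>0$. In that case a computable
subsequence of the conjugate gradient iterates converges to the solution of
minimum norm. A certificate of incompatibility is obtained in the same way
whenever one exists. Neither definiteness nor a spectral gap is needed.

The proofs rest on two error identities. They imply that, in a weighted mean,
the conjugate gradient errors are within a sharp factor $\sqrt2$ of the best
Krylov approximation errors, for every symmetric matrix. We obtain rates of
optimal order and prove that a positive sequence is a sequence of conjugate
gradient errors precisely when its lower limit is zero. For compact $H$, we
determine exactly which truncated minimum-residual methods converge.

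\smallskip
\noindent{\bf MSC numbers:} 65F10, 65J10
\end{abstract}

\section{Introduction}

We consider the linear equation
\begin{equation}\label{lineq}
Hx+c=0,
\end{equation}
where $H$ is a bounded self-adjoint operator on a real Hilbert space and
$c\ne0$. Symmetric matrices are included. The operator may be indefinite, and
the origin may be an eigenvalue or an accumulation point of the spectrum. All
results concern exact arithmetic.

Following Gutknecht \cite{gutknecht}, Forsgren and Odland \cite{FO} represent
each Lanczos vector by a triple $(q_k,y_k,\delta_k)$ with
$q_k=Hy_k+\delta_kc$. If $\delta_k\ne0$, then $x_k=y_k/\delta_k$ is the $k$th
conjugate gradient iterate, while $\delta_k=0$ is a pivot breakdown. For a
matrix, the process ends with $q_r=0$, and they prove that this last triple
settles the problem: either $\delta_r\neq0$ and $y_r/\delta_r$ is a solution,
or $\delta_r=0$ and $y_r$ certifies that there is none. They also suggest
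combining only a few triples, and observe that two consecutive ones keep the
residual minimization feasible.

Our question is what remains of this when there is no last triple. Do the
numbers $\delta_k$ still decide compatibility, do the vectors $y_k$ still
deliver a solution or a certificate, and are a few consecutive triples enough?
For matrices, the corresponding question is what can be said before
termination, uniformly in the dimension and the condition number.

For semidefinite operators, convergence of the conjugate gradient iterates is
classical, see Nemirovskii and Polyak \cite{NP}, Hanke \cite{hanke}, and Caruso
and Michelangeli \cite{CM1}. For indefinite operators one usually turns to other
iterates, such as those of SYMMLQ and MINRES \cite{PS} or MR-II
\cite[Chapter~6]{hanke}. The error bounds that we know for the conjugate
gradient iterates themselves require a bounded inverse. This is so for the
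analysis by Greenbaum, Druskin and Knizhnerman \cite{GDK}. Chen and Meurant
\cite{chenmeurant} show that the smallest residual up to step $k$ is within a
factor $\sqrt{k+1}$ of the minimum residual. For the error this gives the factor
$\kappa\sqrt{k+1}$, where $\kappa$ is the condition number. Bounds free of
$\kappa$ have recently been proved for the backward error \cite{DMMM}, but a
small backward error does not imply closeness to a solution. Incompatible systems
of finite dimension are studied by Lim, Liu and Roosta \cite{LLR}. We have found
no convergence theorem for the individual triples that covers general
indefinite operators.

Section~\ref{sec-background} collects the facts on the triples that we need. In
Section~\ref{sec-prop} we derive two error identities and use them to prove the
main result, Theorem~\ref{thm-conv}, which answers the first two questions
affirmatively. We then give the rate of convergence and describe all error
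sequences that can occur. Section~\ref{sec-trunc} treats the third question.
For a compact operator with infinitely many eigenvalues of each sign, residual
minimization over the triples $l_k,\dots,k$ turns out to diverge for a generic
solution unless $l_k$ is bounded.

\subsection{Notation}

The null space and the range of $H$ are written $\Null(H)$ and $\Range(H)$, and
$P$ is the orthogonal projector onto $\Null(H)$. If \eqref{lineq} is compatible,
$\xd$ is its solution of minimum norm. The spectral measure of $c$ is $\mu$, so
that $\norm{f(H)c}^2=\int f^2\,d\mu$. We put $\K_0=\{0\}$ and
$\K_k=\operatorname{span}\{c,Hc,\dots,H^{k-1}c\}$. The closure of
$\bigcup_k\K_k$ is $\K$, and $r\le\infty$ is its dimension. Convergence is in
norm unless it is called weak. A minimum over iterates is taken over those that
are defined.

\section{Background}\label{sec-background}

For $0\le k<r$, let $q_k$ be a unit vector in $\K_{k+1}\cap\K_k^\perp$. Then
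$q_k=p_k(H)c$ for a unique polynomial $p_k$ of degree $k$. Writing
$p_k(\lambda)=\delta_k+\lambda\tilde p_k(\lambda)$ and $y_k=\tilde p_k(H)c$, we
obtain
\[
q_k=Hy_k+\delta_kc,\qquad y_k\in\K_k,\qquad \norm{q_k}=1 .
\]
Up to scaling, these are the triples of \cite[Section~2.1]{FO}. We will also use
the scalars $\sigma_k=\ip{c}{y_k}$. Since $q_k\perp c$ for $k\ge1$,
\begin{equation}\label{ylower}
1=\ip{q_k}{Hy_k}\le\norm{H}\norm{y_k},\qquad 1\le k<r .
\end{equation}

Every $x\in\K_k$ can be written as $\sum_{j=0}^k\gamma_jy_j$ with
$\sum_{j=0}^k\gamma_j\delta_j=1$, and then $Hx+c=\sum_{j=0}^k\gamma_jq_j$.
Minimizing $\sum_j\gamma_j^2$ gives the minimum-residual iterate and its residual
norm as in \cite[Section~4.1]{FO},
\begin{equation}\label{mr}
x_k^{MR}=\frac{\sum_{j=0}^k\delta_jy_j}{\sum_{j=0}^k\delta_j^2},\qquad
\rho_k=\norm{Hx_k^{MR}+c}=\Big(\sum_{j=0}^k\delta_j^2\Big)^{-1/2}.
\end{equation}
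We have $Hx_k^{MR}+c=R_k(H)c$, where $R_k$ minimizes $\int f^2\,d\mu$ over the
polynomials $f$ of degree at most $k$ with $f(0)=1$.

Exactly one of the following cases occurs.
\begin{enumerate}
\item $c\in\Range(H)$, so that \eqref{lineq} is compatible.
\item $Pc\ne0$. Then $z=Pc/\norm{Pc}^2$ is a certificate of incompatibility, in
the sense that $Hz=0$ and $\ip{c}{z}=1$.
\item $Pc=0$ and $c\notin\Range(H)$. There is neither a solution nor a
certificate.
\end{enumerate}
Case (c) is impossible for a matrix. The next lemma is standard, see \cite{CM2}
for the statement on $\xd$. We include its short proof.

\begin{lemma}\label{lem-K}
It holds that $\K\cap\Null(H)=\operatorname{span}\{Pc\}$. In case (a),
$\xd\in\K$.
\end{lemma}

\begin{proof}
Since $\K$ is invariant under $H$, the orthogonal projector onto $\K$ commutes
with $H$ and with $P$. It fixes $c$, and hence $Pc$. It also maps solutions of
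\eqref{lineq} to solutions, and hence fixes $\xd$. Finally, $Pf(H)c=f(0)Pc$ for
every polynomial $f$, so that $P\K=\operatorname{span}\{Pc\}$.
\end{proof}

\section{Properties of the triples without termination}\label{sec-prop}

Solutions and certificates can be treated together. Define a target $u$ and
normalizing scalars $a_k$ by
\[
(u,a_k)=(\xd,\delta_k)\ \text{ in case (a)},\qquad
(u,a_k)=(z,\sigma_k)\ \text{ in case (b)}.
\]
If $a_k\ne0$, then $y_k/a_k$ is the approximation of $u$ offered by the $k$th
triple. Let
\[
e_k=\norm{y_k-a_ku},\qquad d_k=\min_{x\in\K_k}\norm{x-u},\qquad
b_k=\ip{u}{q_k},\qquad S_k=\sum_{j=0}^ka_j^2,
\]
with $S_{-1}=0$. The unnormalized error $e_k$ is defined also at a breakdown.
Note that $b_k^2=d_k^2-d_{k+1}^2$, and that $S_k=\rho_k^{-2}$ in case (a).

\subsection{Two error identities}

In this subsection $r$ may be finite or infinite.

\begin{lemma}\label{lem-error}
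In cases (a) and (b), it holds for $0\le k<r$ that
\begin{align}
y_k&=\sum_{j=0}^{k-1}(a_kb_j-a_jb_k)q_j,\label{yexp}\\
e_k^2&=a_k^2d_k^2+b_k^2S_{k-1}=S_kd_k^2-S_{k-1}d_{k+1}^2.\label{ek}
\end{align}
\end{lemma}

\begin{proof}
Let $j<k$. As $y_j\perp q_k$ and $H$ is self-adjoint,
\begin{equation}\label{wronski}
\ip{y_k}{q_j}=\ip{y_k}{q_j}-\ip{y_j}{q_k}=\delta_j\sigma_k-\delta_k\sigma_j .
\end{equation}
In case (a) we have $b_j=\ip{\xd}{Hy_j+\delta_jc}=-\sigma_j+\delta_j\ip{c}{\xd}$,
and in case (b) we have $b_j=\delta_j$. In both cases the right-hand side of
\eqref{wronski} equals $a_kb_j-a_jb_k$, which proves \eqref{yexp}. Consequently,
\[
y_k-a_ku=-a_k\Big(u-\sum_{j<k}b_jq_j\Big)-b_k\sum_{j<k}a_jq_j .
\]
The first term is orthogonal to $\K_k$ and the second lies in $\K_k$. This gives
the first equality in \eqref{ek}. The second follows from
$b_k^2=d_k^2-d_{k+1}^2$.
\end{proof}

Formula \eqref{wronski} is the classical expansion of a difference quotient by
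means of orthogonal polynomials of the first and second kind
\cite[Chapter~1]{akhiezer}. For a positive definite matrix, the position of
$x_k$ relative to the best approximation was described by Hestenes and Stiefel
\cite[Section~6]{HS}. In the indefinite case the term $b_k^2S_{k-1}/a_k^2$ can
be arbitrarily large at any given step. Our analysis rests on the observation
that \eqref{ek} can be summed exactly, in two ways.

\begin{theorem}\label{thm-id}
In cases (a) and (b), it holds for $0\le k<r$ that
\begin{equation}\label{id1}
\sum_{j=0}^ke_j^2=\sum_{j=0}^ka_j^2\big(d_j^2+d_{j+1}^2-d_{k+1}^2\big)
\le2\sum_{j=0}^ka_j^2d_j^2 .
\end{equation}
If $1\le l\le k$ and $S_{l-1}>0$, then also
\begin{equation}\label{id2}
\sum_{j=l}^k\frac{e_j^2}{S_{j-1}S_j}=\frac{d_l^2}{S_{l-1}}-\frac{d_{k+1}^2}{S_k}.
\end{equation}
\end{theorem}

\begin{proof}
For \eqref{id1}, sum the first expression in \eqref{ek} and use
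\[
\sum_{j=0}^kb_j^2S_{j-1}=\sum_{i=0}^ka_i^2\sum_{j=i+1}^kb_j^2
=\sum_{i=0}^ka_i^2\big(d_{i+1}^2-d_{k+1}^2\big).
\]
For \eqref{id2}, the second expression in \eqref{ek} shows that the $j$th term
is $d_j^2/S_{j-1}-d_{j+1}^2/S_j$, so that the sum telescopes.
\end{proof}

For a compatible system without breakdown, $|\delta_j|=1/\norm{Hx_j+c}$, and
\eqref{id1} gives
\[
\sum_{j=0}^k\frac{\norm{x_j-\xd}^2}{\norm{Hx_j+c}^2}\le
2\sum_{j=0}^k\frac{\min_{x\in\K_j}\norm{x-\xd}^2}{\norm{Hx_j+c}^2}.
\]
In this weighted mean, the method of conjugate gradients is thus within a factor
$\sqrt2$ of every Krylov method, whatever the spectrum. The second identity
locates a good iterate in any stretch over which $S_k$ grows by a fixed factor.

\begin{corollary}\label{cor-window}
In cases (a) and (b), if $1\le l\le k<r$ and $0<S_{l-1}<S_k$, then
\begin{equation}\label{window}
\min_{l\le j\le k}\norm{y_j/a_j-u}\le\frac{d_l}{\sqrt{1-S_{l-1}/S_k}} .
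\end{equation}
If $H$ has a bounded inverse, $\kappa=\norm{H}\norm{H^{-1}}>1$, $l,m\ge1$ and
$l+2m\le r$, then
\begin{equation}\label{coth}
\min_{l\le j<l+2m}\norm{x_j-\xd}\le
\coth\Big(m\log\frac{\kappa+1}{\kappa-1}\Big)\,d_l .
\end{equation}
For $m=1$ the factor equals $(\kappa+\kappa^{-1})/2$.
\end{corollary}

\begin{proof}
If $a_j\ne0$, the $j$th term of \eqref{id2} is
$(1/S_{j-1}-1/S_j)\norm{y_j/a_j-u}^2$. These weights add up to $1/S_{l-1}-1/S_k$
and the remaining terms are nonnegative, so \eqref{window} follows.

Let $\theta=\log((\kappa+1)/(\kappa-1))$. A shifted and scaled Chebyshev
polynomial in $\lambda^2$ gives an $f$ of degree $2m$ with $f(0)=1$ and
$|f|\le1/\cosh(m\theta)$ on the spectrum. With $k=l+2m-1$, comparison of $R_k$
with $fR_{l-1}$ yields $S_{l-1}/S_k\le1/\cosh^2(m\theta)$. Insert this into
\eqref{window}.
\end{proof}

Hence one additional step replaces the factor $\kappa\sqrt{l+1}$ that follows
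from \cite{chenmeurant} by about $\kappa/2$, and about $\kappa$ additional steps
replace it by an absolute constant. The next example shows that the constants
are sharp.

\begin{example}
For $\eta>0$, let
\[
H=\begin{pmatrix}\eta^2/2&\eta&0\\ \eta&1&1\\0&1&1\end{pmatrix},\qquad
c=\begin{pmatrix}1\\0\\0\end{pmatrix},\qquad
\xd=\frac1\eta\begin{pmatrix}0\\-1\\1\end{pmatrix}.
\]
Then $x_1=(-2/\eta^2,0,0)^T$, $x_2=(2/\eta^2,-2/\eta,0)^T$, $\delta_0^2=1$ and
$\delta_1^2=\delta_2^2=\eta^2/4$. Further, $d_0^2=d_1^2=2/\eta^2$,
$d_2^2=1/\eta^2$ and
\[
\norm{x_1-\xd}^2=\norm{x_2-\xd}^2=(1+2/\eta^2)\,d_1^2 .
\]
Thus \eqref{window} is an equality for $l=1$, $k=2$ and every $\eta$. Since
$\sum_je_j^2=4/\eta^2+1$ and $\sum_j\delta_j^2d_j^2=2/\eta^2+3/4$, the constant
$2$ in \eqref{id1} cannot be lowered. As $\eta\to0$, the eigenvalues are
$2+O(\eta^2)$ and $\pm\eta/\sqrt2+O(\eta^2)$. Hence
$(1+2/\eta^2)^{1/2}\sim\kappa/2$, and \eqref{coth} with $m=1$ is asymptotically
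attained.
\end{example}

\subsection{Convergence to a solution or a certificate}

We can now state the counterpart of the termination theorem in
\cite[Section~3.1]{FO}. The three cases are told apart by the numbers
\[
\bar\delta=\limsup_{k\to\infty}\frac{|\delta_k|}{\norm{y_k}},\qquad
\bar\sigma=\limsup_{k\to\infty}\frac{|\ip{c}{y_k}|}{\norm{y_k}},
\]
which do not depend on how the triples are scaled.

\begin{theorem}\label{thm-conv}
Let $r=\infty$.
\begin{enumerate}
\item If $c\in\Range(H)$, then $\bar\delta=1/\norm{\xd}>0$.
\item If $Pc\ne0$, then $\bar\delta=0$ and $\bar\sigma=\norm{Pc}>0$.
\item If $Pc=0$ and $c\notin\Range(H)$, then $\bar\delta=\bar\sigma=0$.
\end{enumerate}
In cases (a) and (b), $y_k/a_k\to u$ along a subsequence if and only if
$|a_k|/\norm{y_k}$ tends to its upper limit along that subsequence. In addition,
$S_k\to\infty$ and
\begin{equation}\label{mean}
\frac1{S_k}\sum_{j=0}^k\norm{y_j-a_ju}^2\to0 .
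\end{equation}
\end{theorem}

\begin{proof}
First consider cases (a) and (b). Lemma~\ref{lem-K} gives $u\in\K$, so that
$d_k\to0$ and $b_k\to0$. By \eqref{yexp},
$\norm{y_k}\le|a_k|\norm{u}+|b_k|S_{k-1}^{1/2}$. If $S_k$ were bounded, this
would tend to zero, contrary to \eqref{ylower}. Hence $S_k\to\infty$. Now
\eqref{mean} follows from \eqref{id1} and $d_j\to0$. Letting $k\to\infty$ in
\eqref{window} gives $\inf_{j\ge l}\norm{y_j/a_j-u}\le d_l$ for all large $l$.
Thus $y_k/a_k\to u$ along some subsequence. Along any such subsequence,
$|a_k|/\norm{y_k}\to1/\norm{u}$.

Next consider all three cases. For $k\ge1$, put $\hat y_k=y_k/\norm{y_k}$ and
$\hat\delta_k=\delta_k/\norm{y_k}$. The vectors
$H\hat y_k+\hat\delta_kc=q_k/\norm{y_k}$ are mutually orthogonal, and bounded by
\eqref{ylower}. So they tend weakly to zero, and $\hat\delta_k$ is bounded. Every
subsequence therefore has a further subsequence along which $\hat y_k\to y$
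weakly and $\hat\delta_k\to\delta$, where
\[
Hy+\delta c=0,\qquad y\in\K,\qquad \norm{y}\le1 .
\]
In case (a), Lemma~\ref{lem-K} gives $y=\delta\xd$. In cases (b) and (c), it
must hold that $\delta=0$, and then $y\in\operatorname{span}\{Pc\}$. This means
$y=\ip{c}{y}z$ in case (b) and $y=0$ in case (c). We conclude that $\bar\delta=0$
in cases (b) and (c), and that $\bar\sigma=0$ in case (c).

In cases (a) and (b) we have shown that $y=au$, where $a$ is the limit of
$a_k/\norm{y_k}$ along the subsequence. Hence $|a|\le1/\norm{u}$. Together with
the first paragraph, this gives $\limsup_k|a_k|/\norm{y_k}=1/\norm{u}$, which is
the value stated in (a) and (b). If $|a|=1/\norm{u}$, then
$\norm{y}=1=\norm{\hat y_k}$, so that $\hat y_k\to y$ in norm and $y_k/a_k\to u$.
Any subsequence of a subsequence that attains the upper limit has a further
subsequence of this kind, and the remaining assertion follows.
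\end{proof}

With the scaling $\norm{y_k}=\norm{c}$ used in the algorithm of \cite{FO}, the
test $\delta_r\ne0$ becomes $\limsup_k|\delta_k|\ne0$. A convergent subsequence
can be selected during the iteration, by storing one additional vector.

\begin{corollary}
Let $r=\infty$ and assume case (a) or (b). Put $k_0=1$, and let $k_{i+1}$ be the
first index with $S_{k_{i+1}}\ge2S_{k_i}$. Let $j_i$ maximize $|a_j|/\norm{y_j}$
over $k_i<j\le k_{i+1}$. Then $y_{j_i}/a_{j_i}\to u$.
\end{corollary}

\begin{proof}
We have $S_1>0$, since $\delta_0\ne0$ and $y_1$ is a nonzero multiple of $c$. As
$S_k\to\infty$, the indices $k_i$ exist and increase. By \eqref{window},
$\norm{y_{j_i}}/|a_{j_i}|\le\norm{u}+\sqrt2\,d_{k_i+1}$. Hence
$|a_{j_i}|/\norm{y_{j_i}}$ tends to the upper limit $1/\norm{u}$, and
Theorem~\ref{thm-conv} applies.
\end{proof}

\subsection{The rate of convergence}

Under the usual smoothness assumption on the solution, \eqref{mean} holds at a
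rate that depends on neither the dimension nor the condition number.

\begin{theorem}\label{thm-rate}
Assume case (a), and let $\xd=|H|^\nu w$ with $\nu>0$. There are constants $C$
and $C'$, depending only on $\nu$, such that for $1\le k<r$,
\[
\min_{0\le j\le k}\norm{x_j-\xd}
\le\Big(\frac1{S_k}\sum_{j=0}^ke_j^2\Big)^{1/2}
\le C\norm{w}^{\frac1{\nu+1}}\rho_k^{\frac\nu{\nu+1}}
\le C'\norm{w}\Big(\frac{\norm{H}}k\Big)^{\nu}.
\]
\end{theorem}

\begin{proof}
The first inequality holds because $e_j=|\delta_j|\norm{x_j-\xd}$ when
$\delta_j\ne0$. Let $\beta=\nu/(\nu+1)$. Lemma~\ref{lem-best} gives
$d_j^2\le AS_j^{-\beta}$ with $A=C_\nu^2\norm{w}^{2/(\nu+1)}$. By \eqref{id1},
\[
\sum_{j=0}^ke_j^2\le2A\sum_{j=0}^k(S_j-S_{j-1})S_j^{-\beta}
\le2A\int_0^{S_k}s^{-\beta}\,ds=2(\nu+1)AS_k^{1-\beta},
\]
which is the second inequality.

For the third, scale so that $\norm{H}=1$. Fix an even integer $n\ge\nu+1$, and
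let $N$ be the largest odd integer with $n(N-1)\le k$. Then $N>k/(2n)$. The
polynomial $f(\lambda)=\big(\sin(N\arcsin\lambda)/(N\lambda)\big)^n$ has degree
at most $k$, and $f(0)=1$. On $[-1,1]$ it satisfies
$|f(\lambda)|\le\min\{1,|N\lambda|^{-n}\}\le|N\lambda|^{-\nu-1}$. Hence
$\rho_k\le\norm{f(H)c}\le N^{-\nu-1}\norm{w}$.
\end{proof}

No choice of iterates from $\K_k$ improves on the order $k^{-\nu}$ in the worst
case, see Appendix~\ref{app-lower}.

\subsection{On the error sequences that can occur}

Theorem~\ref{thm-conv} says that the errors of the conjugate gradient iterates
have lower limit zero. We now show that they obey no other restriction. For
prescribed residual norms in finite dimension, see Hestenes and Stiefel
\cite[Section~18]{HS} and Greenbaum, Pt\'ak and Strako\v s \cite{GPS}. The
additional difficulty here is to keep the operator bounded.

\begin{theorem}\label{thm-curves}
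Let $\epsilon_0,\epsilon_1,\dots$ be positive numbers. There is a compatible
equation \eqref{lineq} with $r=\infty$, without breakdown, and with
$\norm{x_k-\xd}=\epsilon_k$ for all $k$, if and only if
$\liminf_k\epsilon_k=0$. The operator may then be chosen injective and of trace
class.
\end{theorem}

\begin{proof}
Necessity follows from Theorem~\ref{thm-conv}. For sufficiency, we first choose
numbers $a_k$, $b_k$, $d_k$ and $S_k$, and then construct an equation for which
they have their earlier meaning.

Let $0=k_0<k_1<\cdots$ be the indices $k$ such that $\epsilon_k<\epsilon_j$ for
all $j<k$. There are infinitely many, and $\epsilon_{k_i}$ decreases to zero.
Choose a strictly decreasing sequence $D_k$ with $D_{k_i}=\epsilon_{k_i}^2$. Then
$D_k<\epsilon_k^2$ at all other indices. Put $B_k=(D_k-D_{k+1})/2$. Let
$\zeta_k\in(0,B_k]$ be free parameters for $k=k_1,k_2,\dots$, and let $\zeta_k=0$
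otherwise. Define positive numbers $d_k$ and $b_k$ by
\[
d_k^2=D_k-\zeta_k,\qquad b_k^2=d_k^2-d_{k+1}^2\ge B_k .
\]
Then $d_k^2=\sum_{j\ge k}b_j^2$, $d_0=\epsilon_0$, and $d_k<\epsilon_k$ for
$k\ge1$. Define $a_k$, of sign $(-1)^k$, by $a_0=1$ and
\begin{equation}\label{adef}
a_k^2=\frac{b_k^2S_{k-1}}{\epsilon_k^2-d_k^2},\qquad
S_{k-1}=\sum_{j<k}a_j^2,\qquad k\ge1 .
\end{equation}
For $i\ge1$ we have $a_{k_i}^2\ge B_{k_i}/\zeta_{k_i}$, and
$a_k^2\ge B_kB_{k_i}/(\epsilon_k^2\zeta_{k_i})$ for $k_i<k<k_{i+1}$. These bounds
involve no free parameter other than $\zeta_{k_i}$. We may therefore take each
$\zeta_{k_i}$ so small that
\begin{equation}\label{large}
a_k^2\min\{B_k,B_{k+1}\}\ge4^k,\qquad k\ge k_1 .
\end{equation}

Let $H$ be the infinite symmetric tridiagonal matrix with off-diagonal entries
$\beta_k$, $k\ge0$, and diagonal entries $\alpha_k$ given by
\[
\beta_k=\frac1{a_{k+1}b_k-a_kb_{k+1}},\qquad
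\alpha_0=-\frac{1+\beta_0b_1}{b_0},\qquad
\alpha_k=-\frac{\beta_{k-1}b_{k-1}+\beta_kb_{k+1}}{b_k},\quad k\ge1 .
\]
Since the signs of the $a_k$ alternate,
$1/|\beta_k|=|a_{k+1}|b_k+|a_k|b_{k+1}$. Hence $|\beta_k|\le1/(|a_k|b_{k+1})$ and
$|\alpha_k|\le2/(|a_k|b_k)$ for $k\ge1$. By \eqref{large} the entries are
absolutely summable, so that $H$ is of trace class on $\ell^2$.

Let $c=(1,0,0,\dots)$, $a=(a_k)$ and $b=(b_k)$. The definition of $\alpha_k$ says
that $Hb+c=0$. Moreover, $a$ solves $Ha=0$ row by row. Indeed,
$b_0(\alpha_0a_0+\beta_0a_1)=-1+\beta_0(a_1b_0-a_0b_1)=0$, and for $k\ge1$ the
$k$th row multiplied by $b_k$ is
\[
\beta_{k-1}(a_{k-1}b_k-a_kb_{k-1})+\beta_k(a_{k+1}b_k-a_kb_{k+1})=-1+1=0 .
\]
As no $\beta_k$ vanishes, every null vector of $H$ is a multiple of $a$. But
$a\notin\ell^2$ by \eqref{large}, so $H$ is injective and $\xd=b$. The vectors
$q_k$ may be taken as the coordinate vectors. Evaluating the three-term
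recurrence for $p_k$ at the origin then gives $\delta_k=a_k$. Finally,
\eqref{ek} and \eqref{adef} yield
$\norm{x_k-\xd}^2=d_k^2+b_k^2S_{k-1}/a_k^2=\epsilon_k^2$.
\end{proof}

In particular, the upper limit in Theorem~\ref{thm-conv} cannot be replaced by a
limit. For a compatible equation, $\delta_k/\norm{y_k}$ may tend to zero outside
any prescribed infinite set of indices, however sparse.

\section{Connection to truncated minimum-residual methods}\label{sec-trunc}

Throughout this section \eqref{lineq} is compatible. If only the triples with
indices $l,\dots,k$ are admitted in the minimization that leads to \eqref{mr},
the result is
\[
x_{l,k}=\frac{\sum_{j=l}^k\delta_jy_j}{\sum_{j=l}^k\delta_j^2},\qquad
\norm{Hx_{l,k}+c}^2=\frac1{\sum_{j=l}^k\delta_j^2},
\]
provided that the denominator is positive. The choice $l=k$ gives $x_k$, the
choice $l=0$ gives $x_k^{MR}$, and $l=k-1$ corresponds to the two consecutive
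triples mentioned in \cite[Section~5]{FO}. The Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
\norm{x_{l,k}-\xd}^2\le\frac{\sum_{j=l}^ke_j^2}{\sum_{j=l}^k\delta_j^2}.
\end{equation}
For $l\ge1$, it follows from \eqref{mr} that
\begin{equation}\label{extrap}
x_{l,k}=x_k^{MR}+\frac{\rho_k^2}{\rho_{l-1}^2-\rho_k^2}
\big(x_k^{MR}-x_{l-1}^{MR}\big).
\end{equation}

\subsection{Cases in which one or two triples suffice}

Two triples always suffice to drive the residual to zero.

\begin{proposition}
If $0\le l<k<r$, then $x_{l,k}$ is defined and
\[
\norm{Hx_{l,k}+c}^2\le\norm{H}^2\big(d_{k-1}^2-d_{k+1}^2\big).
\]
\end{proposition}

\begin{proof}
Since $q_k\perp H\K_{k-1}$, only the last term of \eqref{yexp} contributes to
\eqref{ylower}. Hence
\[
1=\ip{q_k}{Hq_{k-1}}^2(\delta_kb_{k-1}-\delta_{k-1}b_k)^2
\le\norm{H}^2(\delta_{k-1}^2+\delta_k^2)(b_{k-1}^2+b_k^2).\qedhere
\]
\end{proof}

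If $r=\infty$ and $\Range(H)$ is closed, it follows that $x_{k-1,k}\to\xd$,
because the error lies in $\Null(H)^\perp$. If $H$ is semidefinite up to a
finite-dimensional part, a single triple suffices. The following proposition
contains the classical convergence theorem for semidefinite operators.

\begin{proposition}\label{prop-finite}
Let $r=\infty$, and assume that the spectral subspace of $H$ for $(-\infty,0)$ or
for $(0,\infty)$ has finite dimension. Then $\delta_k\ne0$ for all large $k$, and
$x_k\to\xd$.
\end{proposition}

\begin{proof}
Replacing $(H,c)$ by $(-H,-c)$ if necessary, we may assume that the negative
subspace has finite dimension. The number of negative eigenvalues of the
tridiagonal matrix $H_k=(\ip{q_i}{Hq_j})_{i,j<k}$ is nondecreasing and bounded,
hence constant for $k\ge k_0\ge1$, say. If $\delta_k=0$, then $Hy_k\perp\K_k$, so
that $H_k$ is singular. By strict interlacing, $H_{k+1}$ then has one more
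negative eigenvalue than $H_k$. Thus $\delta_k\ne0$ for $k\ge k_0$.

For such $k$, the vector $v=x_{k+1}-x_k\in\K_{k+1}$ satisfies $Hv\perp\K_k$. So
$\ip{v}{Hv}\ge0$, as otherwise the number of negative eigenvalues would again
increase. Put
\[
\varphi_k=\ip{x_k-\xd}{H(x_k-\xd)}=\ip{x_k-\xd}{q_k/\delta_k}=-b_k/\delta_k .
\]
Since $v\perp q_{k+1}$, we have $\varphi_k=\varphi_{k+1}+\ip{v}{Hv}$. By
Theorem~\ref{thm-conv}, a subsequence of $\varphi_k$ tends to zero. Hence
$\varphi_k$ decreases to zero for $k\ge k_0$. For $k>m\ge k_0$, \eqref{ek} now
gives
\[
\norm{x_k-\xd}^2=d_k^2+\varphi_k^2S_{k-1}
\le d_k^2+\varphi_k^2S_{m-1}+\sum_{j=m}^{k-1}\varphi_j^2\delta_j^2
\le d_k^2+\varphi_k^2S_{m-1}+d_m^2 .
\]
Let first $k$ and then $m$ tend to infinity.
\end{proof}

\subsection{A characterization for compact operators}

For a compact operator, the situation of Proposition~\ref{prop-finite} is the
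only one in which an unbounded number of early triples can be discarded.

\begin{theorem}\label{thm-trunc}
Let $H$ be compact, and let integers $0\le l_k\le k$ be given.
\begin{enumerate}
\item If $l_k$ is bounded, or if $H$ has only finitely many eigenvalues of one of
the two signs, then for every $c\in\Range(H)$ with $r=\infty$, the iterate
$x_{l_k,k}$ is defined for all large $k$ and tends to $\xd$.
\item Otherwise there is a dense $G_\delta$ set of vectors $x$ such that, for
$c=-Hx$, it holds that $r=\infty$ and the iterates $x_{l_k,k}$ are unbounded.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), fix $L$. If $l_k\le L$ and $k$ is large, the right-hand side of
\eqref{cs} is at most $\sum_{j\le k}e_j^2/(S_k-S_L)$, which tends to zero by
Theorem~\ref{thm-conv}. This settles the case of bounded $l_k$. In the other
case, given $\epsilon>0$, Proposition~\ref{prop-finite} provides an $L$ such that
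$\delta_j\ne0$ and $e_j\le\epsilon|\delta_j|$ for $j>L$. If $l_k>L$, then
\eqref{cs} gives $\norm{x_{l_k,k}-\xd}\le\epsilon$, and the indices with
$l_k\le L$ have just been treated.

For (b), let $U_N$ be the set of $x$ such that, with $c=-Hx$, there is a $k$ with
$N\le k<r$ for which $x_{l_k,k}$ is defined and has norm greater than $N$. The
condition $k<r$ is open in $c$. Where it holds, $\delta_j^2$ and $\delta_jy_j$
depend continuously on $c$ for $j\le k$. Hence $U_N$ is open, and by Baire's
theorem it suffices to show that $U_N$ meets every open ball.

A given ball contains an $x^0$ such that the spectral measure $\mu_0$ of $-Hx^0$
has finitely many atoms, all of them nonzero. As $l_k$ is unbounded, we can fix
$k\ge N$ such that $n=l_k-1$ is at least the number of atoms. After adding small
multiples of eigenvectors to $x^0$, there are exactly $n$ atoms. Let $\mu_1$ be
the counting measure on $k-n\ge1$ further distinct positive eigenvalues
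$\theta_1,\dots,\theta_{k-n}$.

Now take eigenvalues $\lambda_-<0<\lambda_+$, and let both tend to zero while
everything chosen so far is kept fixed. Put
\[
s=\min\{\lambda_+,|\lambda_-|\},\qquad t^3=\max\{\lambda_+,|\lambda_-|\},
\]
and let $\chi$ be the probability measure on $\{\lambda_-,\lambda_+\}$ with mean
zero. Its second moment is $\lambda_+|\lambda_-|=st^3$. By adding multiples of
the corresponding eigenvectors to $x^0$, we obtain an $x$ for which $c=-Hx$ has
the spectral measure
\[
\mu=\mu_0+s^2t^2\chi+s^3t^4\mu_1 .
\]
Here $r=k+2$, and $\norm{x-x^0}^2=\int\lambda^{-2}\,d(\mu-\mu_0)\le t^2+O(s^3t^4)$.
So $x$ eventually lies in the ball.

Let $f$ have degree at most $k$, with $f(0)=1$. The origin and the atoms of
$\mu_0+\mu_1$ are $k+1$ distinct points, so the squared coefficients of $f$ are
bounded by a constant times $1+\int f^2\,d(\mu_0+\mu_1)$. Since $\chi$ has mean
zero, $\int f^2\,d\chi-1$ is $O(st^3)$ times the same quantity. Therefore,
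uniformly in $f$,
\begin{equation}\label{penalty}
\frac{\int f^2\,d\mu-s^2t^2}{s^3t^4}=J(f)+O(t)\big(1+J(f)\big),\qquad
J(f)=\frac{\int f^2\,d\mu_0}{s^3t^4}+\int f^2\,d\mu_1 .
\end{equation}
Let $f_n$ and $f_k$ be the polynomials of degrees $n$ and $k$ that equal one at
the origin and vanish at the atoms of $\mu_0$ and of $\mu_0+\mu_1$, respectively.
Then $J(f_k)=0$, and $J(f_n)=\int f_n^2\,d\mu_1=A$ is a positive constant.

The polynomials $R_k$ and $R_n$ minimize the left-hand side of \eqref{penalty}
for their respective degrees. Hence $J(R_k)\to0$, which gives $R_k\to f_k$.
Likewise $J(R_n)\le A+o(1)$. This forces $\int R_n^2\,d\mu_0\to0$, so that
$R_n\to f_n$ and $J(R_n)\to A$. It follows that
\[
\rho_k^2=(1+o(1))\,s^2t^2,\qquad \rho_n^2-\rho_k^2=(A+o(1))\,s^3t^4 .
\]
In particular, $x_{l_k,k}$ is defined. We have $x_j^{MR}=F_j(H)c$ with
$F_j(\lambda)=(R_j(\lambda)-1)/\lambda$, so $x_k^{MR}$ stays bounded. At both
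$\lambda_-$ and $\lambda_+$, the value of $F_n-F_k$ tends to
\[
\Theta=f_n'(0)-f_k'(0)=\sum_i1/\theta_i>0 .
\]
Thus $\norm{x_k^{MR}-x_n^{MR}}\ge(\Theta+o(1))\,st$, and \eqref{extrap} gives
\[
\norm{x_{l_k,k}-x_k^{MR}}\ge\frac{\Theta/A+o(1)}{t}\to\infty .
\]
Hence $x$ eventually lies in $U_N$.
\end{proof}

The divergence is caused by minimizing the residual over the retained triples.
If two consecutive triples are instead combined so that $\norm{x}$ is smallest,
one obtains the iterate of SYMMLQ \cite{PS}. This is known to be the orthogonal
projection of $\xd$ onto $H\K_{k-1}$, and it converges.

\section{Summary and conclusion}

The alternative that the last triple provides for a matrix persists for every
bounded self-adjoint operator, with $\delta_r$ replaced by an upper limit and
$y_r$ by the limit of a computable subsequence. A second upper limit separates
the equations that have a certificate of incompatibility from those that have
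neither a solution nor a certificate. In a weighted mean, the conjugate gradient
iterates are within a factor $\sqrt2$ of the best approximations and converge at
the optimal order. Their individual errors are restricted only by having lower
limit zero.

Theorem~\ref{thm-trunc} relies on eigenvectors, and we have not determined which
truncations converge for a given operator with continuous spectrum. The
identities of Theorem~\ref{thm-id} use the orthogonality of all Lanczos vectors,
and their behavior in finite precision has not been studied here.

\appendix
\section{Appendix}

\subsection{A bound on the best approximation error}

The proof below follows the pattern used for semidefinite operators
\cite{NP,hanke}, where the spectrum is split at a scale determined by $R_k'(0)$.
For indefinite operators the terms of $R_k'(0)$ may cancel. We use another scale,
together with the positivity of the complete symmetric polynomials of even
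degree. That positivity is due to Hunter \cite{hunter}, and its proof by
exponential random variables is also known.

\begin{lemma}\label{lem-best}
Assume case (a), and let $\xd=|H|^\nu w$ with $\nu>0$. There is a constant
$C_\nu$, depending only on $\nu$, such that
$d_k\le C_\nu\norm{w}^{1/(\nu+1)}\rho_k^{\nu/(\nu+1)}$ for $0\le k<r$.
\end{lemma}

\begin{proof}
Write $R=R_k$. Its optimality condition is
\begin{equation}\label{orth}
\int Rf\,d\mu=0\quad\text{whenever $\deg f\le k$ and $f(0)=0$.}
\end{equation}
If $R$ had a nonreal zero $\omega$, then \eqref{orth} with
$f(\lambda)=\lambda^2R(\lambda)/|\lambda-\omega|^2$ and $\mu(\{0\})=0$ would give
$\rho_k=0$, which is false. Hence $R(\lambda)=\prod_{i=1}^k(1-\tau_i\lambda)$
with real $\tau_i$. Define $\Lambda\ge0$ by
\[
\Lambda^2=\Big(\sum_i\tau_i\Big)^2+\sum_i\tau_i^2 .
\]
For complex $\lambda$ we have
$|1-\tau_i\lambda|^2\le\exp(-2\tau_i\operatorname{Re}\lambda+\tau_i^2|\lambda|^2)$.
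Thus $|R(\lambda)|\le e^{3/2}<5$ when $\Lambda|\lambda|\le1$. Since
$x_k^{MR}-\xd=-R(H)\xd$, splitting the spectrum at $|\lambda|=s$ gives
\begin{equation}\label{split}
d_k\le\norm{R(H)\xd}\le5s^\nu\norm{w}+\rho_k/s
\qquad\text{if $s>0$ and $\Lambda s\le1$.}
\end{equation}
We claim that, for a constant $C_0$ depending only on $\nu$,
\begin{equation}\label{claim}
\Lambda^{\nu+1}\rho_k\le C_0\norm{w}.
\end{equation}
The lemma then follows from \eqref{split} with
$s=(\rho_k/(C_0\norm{w}))^{1/(\nu+1)}$.

To prove \eqref{claim}, assume $\Lambda>0$ and fix an even integer $n\ge\nu+1$.
Near the origin, $1/R(\lambda)=\sum_{j\ge0}h_j\lambda^j$, where $h_j$ is the
complete symmetric polynomial of degree $j$ in the $\tau_i$. We have
$|\sum_i\tau_i^m|\le\Lambda^m$ for $m\ge1$. Newton's identities
$jh_j=\sum_{m=1}^jh_{j-m}\sum_i\tau_i^m$ therefore give $|h_j|\le\Lambda^j$. Put
\[
Q(\lambda)=\sum_{j=0}^nh_j\lambda^{j-n},\qquad
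f(\lambda)=R(\lambda)Q(\lambda)-\lambda^{-n}.
\]
Then $f$ is a polynomial of degree at most $k$ with $f(0)=0$. It satisfies
$|f|\le(5n+6)\Lambda^n$ on the circle $|\lambda|=1/\Lambda$, and by the maximum
principle also inside it.

For real $\lambda\ne0$, $Q(\lambda)$ is the complete symmetric polynomial of
degree $n$ in $1/\lambda,\tau_1,\dots,\tau_k$. Let $\xi_0,\dots,\xi_k$ be
independent standard exponential random variables, and let
$X=\xi_0/\lambda+\sum_i\tau_i\xi_i$. As $\mathbb E\xi_i^m=m!$, the multinomial
theorem gives $Q(\lambda)=\mathbb EX^n/n!$. Moreover,
\[
\mathbb EX^2=\Big(\frac1\lambda+\sum_i\tau_i\Big)^2+\frac1{\lambda^2}
+\sum_i\tau_i^2\ge\frac{\Lambda^2}2 .
\]
By Jensen's inequality, $Q(\lambda)\ge\gamma\Lambda^n$ with $\gamma=2^{-n/2}/n!$.

Let $\phi(\lambda)=\min\{1,|\Lambda\lambda|^{-n}\}$. For real $\lambda$ with
$|\lambda|\ge1/\Lambda$ we obtain $\Lambda^{-n}Rf\ge\gamma R^2-|R|\phi$. For
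$|\lambda|\le1/\Lambda$ we have $\Lambda^{-n}Rf\ge-(5n+6)|R|$ and
$\gamma R^2\le5|R|$. On the whole real line, therefore,
\[
\Lambda^{-n}Rf\ge\gamma R^2-(5n+11)|R|\phi .
\]
Integrating, and using \eqref{orth} and the Cauchy--Schwarz inequality, we find
$\gamma\rho_k\le(5n+11)\norm{\phi(H)c}$. Since
$|\lambda|^{\nu+1}\phi(\lambda)\le\Lambda^{-\nu-1}$, this proves \eqref{claim}
with $C_0=(5n+11)/\gamma$.
\end{proof}

\subsection{Optimality of the order $k^{-\nu}$}\label{app-lower}

We include the standard argument. Let $N\in\{k+1,k+2\}$ be even, and let $H$ be
the diagonal matrix whose entries $\lambda_i$ are the zeros of the Chebyshev
polynomial $T_N$. These are $\pm\sin((2j-1)\pi/(2N))$, $j=1,\dots,N/2$, of
modulus at least $(2j-1)/N$. Let $\ell_i$ be the value at the origin of the $i$th
Lagrange polynomial for these nodes. Then
$|\ell_i|=1/|\lambda_iT_N'(\lambda_i)|\le1/(N|\lambda_i|)$, so that
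\[
L=\sum_i|\ell_i||\lambda_i|^{-\nu}\le2N^\nu\sum_{j\ge1}(2j-1)^{-1-\nu}.
\]
Define a unit vector $w$ by $w_i^2=|\ell_i||\lambda_i|^{-\nu}/L$, and let
$\xd=|H|^\nu w$ and $c=-H\xd$. For $x\in\K_k$ we have $\xd-x=f(H)\xd$ with
$\deg f\le k$ and $f(0)=1$. Hence
\[
1=\sum_i\ell_if(\lambda_i)\le L\sum_iw_i^2|\lambda_i|^\nu|f(\lambda_i)|
\le L\norm{\xd-x}.
\]
Thus $d_k\ge1/L$, which is at least a constant times $k^{-\nu}$, while
$\norm{H}\le1$ and $\norm{w}=1$.

\end{document}
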